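\documentclass[amssymb,aps,twocolumn,nofootinbib]{revtex4}
\usepackage{amsmath}
\usepackage{hyperref}

\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\Tr{\mathrm{Tr}}
\def\one{\mathbf{1}}
\def\eq#1{Eq.~\eqref{eq:#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Positive Quantum Markov Networks on Triangle-Free Graphs:\\
A Short Proof of Commutativity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Quantum Markov networks are many-body states whose correlations are
mediated by the edges of a graph. Brown and Poulin proved that, for
finite-dimensional particles on a finite graph without triangles, the
Markov networks of full rank are exactly the Gibbs states of local
commuting Hamiltonians. Here, we give a short, self-contained proof of
their theorem. We let the observables of each site evolve under the
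logarithm of the state, and note that non-adjacent sites generate
commuting algebras. The commuting terms of the Hamiltonian are then
obtained from these algebras by averaging over unitaries. Neither the
structure theorem for quantum Markov chains nor its extension to trees
is needed.
\end{abstract}

\maketitle

\section{Introduction}

A Markov network is a collection of random variables, one for each
vertex of a graph, in which two regions become independent once we
condition on a region that separates them. Such distributions are
familiar from statistical physics. By the theorem of Hammersley and
Clifford \cite{HC}, the strictly positive ones are precisely the
thermal distributions of Hamiltonians that are local on the graph.

Leifer and Poulin \cite{LP} defined the quantum analogue. They showed
that a quantum Markov network of full rank has a local Hamiltonian,
whereas a local Hamiltonian need not give a Markov network. On trees,
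Poulin and Hastings \cite{PH} proved that the terms of the Hamiltonian
can be chosen to commute. Brown and Poulin \cite{BP} extended this
conclusion to every graph without triangles, and gave a five-vertex
graph with triangles on which it fails.

In this article, we give a simpler proof of the theorem of Brown and
Poulin (Theorem~\ref{thm:main}). Their proof, the only earlier one that
we know, has three layers. First, the structure theorem of Hayden,
Jozsa, Petz, and Winter \cite{HJPW} splits the Hamiltonian into two
commuting parts across any separating region. Second, the commutator of
these parts is expanded in cumulants, and its terms are sorted by
support. This is done once for the two-body cumulants and again, with
specially chosen regions, for the one-body cumulants, and it produces
an auxiliary Markov network on the star around each vertex. Third, the
tree theorem of \cite{PH}, itself an induction on the structure
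theorem, is applied to each star.

We replace these layers by a dynamical argument. Under the evolution
generated by the logarithm of a Markov network, the observables of two
non-adjacent sites commute at all times (Lemma~\ref{lemma:commute}).
Among the operators that each site generates, we keep only the sums of
one-body terms. Two such sums can commute only if they commute site by
site. Without triangles, this gives each vertex a family of commuting
algebras, one per incident edge (Lemma~\ref{lemma:edge}), and the
commuting terms are then given by an explicit formula. There is no
induction on the graph and no direct-sum decomposition of a Hilbert
space. The only fact about entropy in this argument is an identity of
Petz \cite{Petz86,Petz03}, which comes before the structure theorem and
whose brief proof we include.

Several ingredients are borrowed. The cumulant expansion, and the plan
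of sharing each one-body cumulant among the incident edges, are those
of \cite{BP}. Attaching commuting algebras to the edges at a vertex is
an idea of Bravyi and Vyalyi \cite{BV}, who start from terms that are
already known to commute. Our last step is the standard averaging proof
that a derivation of a finite-dimensional $C^*$-algebra is inner. The
evolution that we use is the modular flow, long a tool in the
operator-algebraic theory of Markov states, where commuting
Hamiltonians also appear on chains and trees, see, e.g., \cite{AL,MS}.
Our contribution is the construction of Lemma~\ref{lemma:edge}, which
obtains the edge algebras directly from this flow.

\section{Markov Networks and Their Dynamics}

\subsection{Markov chains}

Let $G=(V,E)$ be a finite simple graph with a finite-dimensional
Hilbert space $\cH_v$ at each vertex. We write $\cB_v$ for the set of
all operators on $\cH_v$, and $\cN(v)$ for the set of neighbors of $v$,
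which excludes $v$. An operator on some of the sites is identified with
its tensor product with the identity on the others. A state $\rho$ is
called {\em positive} when it has full rank, and its marginals are then
positive too.

For disjoint regions $A$, $B$, and $C$, set
\begin{equation}
I(A:C|B)=S(AB)+S(BC)-S(B)-S(ABC),
\end{equation}
where $S(X)=-\Tr\,\rho_X\log\rho_X$ is the entropy of the marginal on
$X$. The three regions form a Markov chain when this quantity vanishes.

\begin{theorem}[Petz \cite{Petz86,Petz03}]
If $\rho=\rho_{ABC}$ is a positive state with $I(A:C|B)=0$, then for
all real $t$,
\begin{equation}
\rho_{BC}^{it}\,\rho^{-it}=\rho_B^{it}\,\rho_{AB}^{-it}.
\label{eq:petz}
\end{equation}
\label{thm:petz}
\end{theorem}

For completeness we recall the standard resolvent proof
\cite{Petz03,NP}; only the statement is used later. Give the operators
on $ABC$ the inner product $\langle X,Y\rangle=\Tr(\rho X^\dagger Y)$.
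The map $\Delta X=\rho_{BC}X\rho^{-1}$ obeys
$\langle X,\Delta Y\rangle=\Tr(X^\dagger\rho_{BC}Y)$. It is therefore
positive definite, and its compression to the operators on $AB$ is
$\Delta_0X=\rho_BX\rho_{AB}^{-1}$. For $s>0$, let
\[
R_s=(\Delta+s)^{-1}\one-(\Delta_0+s)^{-1}\one .
\]
Then $(\Delta+s)R_s$ is orthogonal to every operator on $AB$, so
$\langle R_s,(\Delta+s)R_s\rangle=\langle\one,R_s\rangle$. From
$\log\lambda=\int_0^\infty[(1+s)^{-1}-(\lambda+s)^{-1}]\,ds$ we get
\begin{align*}
I(A:C|B)&=\langle\one,(\log\Delta_0)\one\rangle
          -\langle\one,(\log\Delta)\one\rangle\\
        &=\int_0^\infty\langle R_s,(\Delta+s)R_s\rangle\,ds .
\end{align*}
If this vanishes, then $R_s=0$ for all $s>0$. On the finite set of
eigenvalues of $\Delta$ and $\Delta_0$, the function $\lambda^{it}$,
like any other, is a linear combination of the functions
$(\lambda+s)^{-1}$. Hence $\Delta^{it}\one=\Delta_0^{it}\one$, which is
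\eq{petz}.

\subsection{Markov networks}

The pair $(\rho,G)$ is a {\em quantum Markov network} if $I(A:C|B)=0$
whenever $B$ shields $A$ from $C$, meaning that every path from $A$ to
$C$ meets $B$. For positive $\rho$, we call $H=\log\rho$ its
Hamiltonian.

By an {\em algebra} we mean a complex linear space of operators that
contains $\one$ and is closed under products and adjoints. For each
vertex $v$, let $\cM_v$ be the algebra generated by the operators
\[
a(t)=\rho^{it}a\rho^{-it},\qquad a\in\cB_v,\quad t\in\mathbb{R}.
\]
Conjugation by $\rho^{it}=e^{itH}$ permutes these generators, so it
preserves $\cM_v$. Evaluating and differentiating at $t=0$, we see that
\begin{equation}
\cB_v\subseteq\cM_v,\qquad [H,\cM_v]\subseteq\cM_v .
\label{eq:M}
\end{equation}

\begin{lemma}
Let $(\rho,G)$ be a positive quantum Markov network, and let $v$ and
$w$ be distinct non-adjacent vertices. Then $\cM_v$ commutes with
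$\cM_w$. In particular, $\cM_v$ acts trivially on $w$.
\label{lemma:commute}
\end{lemma}

To see this, apply Theorem~\ref{thm:petz} with $A=\{v\}$, $C=\{w\}$,
and $B$ the remaining vertices. The unitary
$W=\rho_{BC}^{it}\rho^{-it}$ acts trivially on $w$ by \eq{petz}. Any
$a\in\cB_v$ commutes with $\rho_{BC}$, so $a(t)=W^\dagger aW$, and this
commutes with every $b\in\cB_w$. Conjugating by $\rho^{is}$ gives
$[a(t+s),b(s)]=0$ for all real $s$ and $t$, which proves the lemma.

\section{The Quantum Hammersley-Clifford Theorem}

We will use one elementary identity twice. Given an algebra $\cA$,
define the average
\[
T_\cA(X)=\int UXU^\dagger\,dU
\]
with respect to the Haar probability measure on the unitaries of $\cA$.
The operator $T_\cA(X)$ is Hermitian when $X$ is. It commutes with
these unitaries, and hence with their span $\cA$. The identity is
\begin{equation}
X-T_\cA(X)=\int [X,U]\,U^\dagger\,dU .
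\label{eq:average}
\end{equation}
For $\cA=\cB_v$, the average is the normalized partial trace
$T_v=\Tr_v/\dim\cH_v$. The maps $T_v$ are commuting projections, and
$T_v$ preserves $\cM_v$ because $\cB_v\subseteq\cM_v$.

\subsection{Markov networks have local Hamiltonians}

Recall that a clique is a set of pairwise adjacent vertices. Expanding
the product $\prod_v[(1-T_v)+T_v]$ gives the cumulant expansion
\begin{equation}
H=\sum_{X\subseteq V}K_X,\quad
K_X=\prod_{v\in X}(1-T_v)\prod_{v\notin X}T_v\,H .
\end{equation}
Each $K_X$ is a Hermitian operator on $X$, and $T_vK_X=0$ for $v\in X$.

\begin{theorem}[Leifer and Poulin \cite{LP}]
For a positive quantum Markov network, $K_X=0$ unless $X$ is a clique.
\label{thm:local}
\end{theorem}

Indeed, Eqs.~(\ref{eq:M}, \ref{eq:average}) show that
\begin{equation}
(1-T_v)H\in\cM_v .
\label{eq:inM}
\end{equation}
For distinct non-adjacent $v$ and $w$, Lemma~\ref{lemma:commute} then
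gives $(1-T_w)(1-T_v)H=0$. Thus $K_X=0$ whenever $X$ contains such a
pair.

\subsection{Commuting Hamiltonians give Markov networks}

The easy half of the equivalence holds on every graph. We include it
for completeness, along the lines of \cite{BP}; the other half does not
depend on it.

\begin{theorem}[see \cite{BP}]
Let $\rho=e^H$ be a state, where $H$ is a sum of mutually commuting
Hermitian operators on cliques of $G$. Then $(\rho,G)$ is a positive
quantum Markov network.
\label{thm:converse}
\end{theorem}

Suppose that $B$ shields $A$ from $C$. Enlarge $A$ to the union of the
components of $G-B$ that it meets, and $C$ to the union of the other
components. By strong subadditivity \cite{LR} this cannot decrease the
non-negative quantity $I(A:C|B)$, so it is enough to treat the enlarged
regions. Every clique now lies in $AB$ or in $BC$. Hence
$\rho=\Lambda\Gamma$, with commuting positive definite operators
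$\Lambda$ on $AB$ and $\Gamma$ on $BC$. With $\lambda=\Tr_A\Lambda$ and
$\gamma=\Tr_C\Gamma$, the marginals are
\[
\rho_{AB}=\Lambda\gamma,\quad \rho_{BC}=\lambda\Gamma,\quad
\rho_B=\lambda\gamma .
\]
Partial traces of $[\Lambda,\Gamma]=0$ show that the two factors
commute in each product. It follows that
$\log\rho+\log\rho_B=\log\rho_{AB}+\log\rho_{BC}$, and the expectation
of this identity in $\rho$ reads $I(A:C|B)=0$.

\subsection{Without triangles, Markov implies commutativity}

We now come to the main theorem.

\begin{theorem}[Brown and Poulin \cite{BP}]
Let $(\rho,G)$ be a positive quantum Markov network of
finite-dimensional particles on a finite graph without triangles. There
are mutually commuting Hermitian operators $h_u$ on the vertices and
$h_{uv}$ on the edges such that
\begin{equation}
\log\rho=\sum_{u\in V}h_u+\sum_{\{u,v\}\in E}h_{uv}.
\end{equation}
\label{thm:main}
\end{theorem}

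Since cliques have at most two vertices, Theorem~\ref{thm:local} gives
\begin{equation}
H=\sum_{u\in V}K_u+\sum_{\{u,v\}\in E}K_{uv},
\label{eq:H}
\end{equation}
where $T_uK_{uv}=T_vK_{uv}=0$, and where we have absorbed the constant
$K_\emptyset$ in one of the $K_u$.

Let $\cF_v$ be the set of those elements of $\cM_v$ that are sums of
one-body operators on the neighbors of $v$,
\[
x=\sum_{u\in\cN(v)}x_u,\qquad x_u\in\cB_u .
\]
This set is closed under adjoints, and $x$ determines each $x_u$ up to
a multiple of $\one$. For $u\in\cN(v)$, define $\cA_u^v\subseteq\cB_u$
to be the algebra generated by the components $x_u$ of all $x\in\cF_v$.
We think of it as the part of particle $u$ that belongs to the edge
$\{u,v\}$.

\begin{lemma}
Under the hypotheses of Theorem~\ref{thm:main}, for every vertex $u$
and every $v\in\cN(u)$:
\begin{enumerate}
\item[(a)] $\cA_u^v$ commutes with $\cA_u^w$ for all $w\in\cN(u)$ other
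than $v$;
\item[(b)] $K_{uv}\in\cA_u^v\otimes\cB_v$;
\item[(c)] $[K_u,\cA_u^v]\subseteq\cA_u^v$.
\end{enumerate}
\label{lemma:edge}
\end{lemma}

For (a), note that $v$ and $w$ are not adjacent, as $G$ has no
triangle. By Lemma~\ref{lemma:commute}, any $x\in\cF_v$ and $y\in\cF_w$
satisfy
\[
0=[x,y]=\sum_{z\in\cN(v)\cap\cN(w)}[x_z,y_z].
\]
The summands are traceless and act on different sites. Tracing out
every site but $u$ leaves $[x_u,y_u]=0$, so the generators of the two
algebras commute.

For (b), the operator $\sum_{z\in\cN(v)}K_{zv}$ differs from $(1-T_v)H$
by an element of $\cB_v$, so it lies in $\cM_v$ by \eq{inM}.
Multiplying it by any $a\in\cB_v$ and applying $T_v$, we remain in
$\cM_v$, and obtain
\[
\sum_{z\in\cN(v)}T_v(aK_{zv})\in\cF_v .
\]
Thus $T_v(aK_{uv})\in\cA_u^v$. As $a$ runs over the matrix units of
$\cB_v$, these operators are, up to normalization, the blocks of
$K_{uv}$ in a basis of $\cH_v$. This gives (b).

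For (c), take $x\in\cF_v$. By Eqs.~(\ref{eq:M}, \ref{eq:H}), the
algebra $\cM_v$ contains
\[
[H,x]=\sum_{z\in\cN(v)}[K_z,x_z]
      +\sum_{z\in\cN(v)}\sum_{w\in\cN(z)}[K_{zw},x_z].
\]
Apply the map $\prod_{w\notin\cN(v)}T_w$. It preserves $\cM_v$, because
$T_v$ does and the other factors fix $\cM_v$ pointwise by
Lemma~\ref{lemma:commute}. It leaves the first sum unchanged. It
annihilates the double sum, since each $w$ there lies outside $\cN(v)$,
as $G$ has no triangle, and $T_w[K_{zw},x_z]=[T_wK_{zw},x_z]=0$. The
first sum is therefore in $\cF_v$, so $[K_u,x_u]\in\cA_u^v$. The
Leibniz rule extends this from the generators to all of $\cA_u^v$,
which proves the lemma.

We can now write down the commuting terms. For $v\in\cN(u)$, define the
Hermitian operator
\begin{equation}
g_u^v=K_u-T_{\cA_u^v}(K_u).
\end{equation}
It lies in $\cA_u^v$ by (c) and \eq{average}, while the average
$K_u-g_u^v$ commutes with $\cA_u^v$. Set
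\begin{equation}
h_{uv}=K_{uv}+g_u^v+g_v^u,\quad
h_u=K_u-\sum_{v\in\cN(u)}g_u^v .
\label{eq:terms}
\end{equation}
These terms are Hermitian and add up to $H$. Two distinct terms whose
supports overlap are of the form $h_{uv},h_{uw}$ or $h_{uv},h_u$. By
(b), we have $h_{uv}\in\cA_u^v\otimes\cB_v$ and
$h_{uw}\in\cA_u^w\otimes\cB_w$, so these two commute by (a). Lastly,
every term on the right of
\[
h_u=(K_u-g_u^v)-\sum_{w\in\cN(u),\,w\neq v}g_u^w
\]
acts on $u$ alone and commutes with $\cA_u^v$, so $[h_u,h_{uv}]=0$.
This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion and Discussion}

We have derived the equivalence of \cite{BP} between positive quantum
Markov networks and Gibbs states of local commuting Hamiltonians, for
finite-dimensional particles on any finite graph without triangles. The
Markov condition enters the construction of the commuting terms only
through Lemma~\ref{lemma:commute}, where it is applied to pairs of
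non-adjacent vertices conditioned on all the others. That these
pairwise conditions suffice agrees with the recent result of Lauritzen
and Zwiernik \cite{LZ} that, for positive states, they imply the full
Markov condition.

The argument can also be read as a statement about dynamics. It is well
known that a local commuting Hamiltonian never spreads a one-site
operator beyond that site and its neighbors, see, e.g., \cite{LW}. This
confinement is all that we took from Theorem~\ref{thm:petz}. The proof
therefore gives the converse in the same setting: on a graph without
triangles, a Hamiltonian that confines every one-site operator in this
way for all times is a sum of commuting vertex and edge terms.

Finally, the proof shows where the absence of triangles is used. It
makes the Hamiltonian two-body in \eq{H}. It makes
Lemma~\ref{lemma:commute} applicable to any two neighbors of a vertex,
which gives Lemma~\ref{lemma:edge}(a). And it excludes interactions
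among those neighbors, which gives Lemma~\ref{lemma:edge}(c). The
five-vertex example of \cite{BP} shows that the hypothesis cannot
simply be dropped. We have not addressed the question, raised there, of
whether commutativity can always be restored by coarse graining.

\begin{thebibliography}{99}

\bibitem{HC} J.~M. Hammersley and P.~Clifford, {\em Markov fields on
finite graphs and lattices}, unpublished manuscript (1971).

\bibitem{LP} M.~S. Leifer and D.~Poulin, {\em Quantum graphical models
and belief propagation}, Ann. Phys. {\bf 323}, 1899 (2008),
arXiv:0708.1337.

\bibitem{PH} D.~Poulin and M.~B. Hastings, {\em Markov entropy
decomposition: a variational dual for quantum belief propagation},
Phys. Rev. Lett. {\bf 106}, 080403 (2011), arXiv:1012.2050.

\bibitem{BP} W.~Brown and D.~Poulin, {\em Quantum Markov networks and
commuting Hamiltonians}, arXiv:1206.0755 (2012).

\bibitem{HJPW} P.~Hayden, R.~Jozsa, D.~Petz, and A.~Winter, {\em
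Structure of states which satisfy strong subadditivity of quantum
entropy with equality}, Commun. Math. Phys. {\bf 246}, 359 (2004).

\bibitem{Petz86} D.~Petz, {\em Sufficient subalgebras and the relative
entropy of states of a von Neumann algebra}, Commun. Math. Phys.
{\bf 105}, 123 (1986).

\bibitem{Petz03} D.~Petz, {\em Monotonicity of quantum relative entropy
revisited}, Rev. Math. Phys. {\bf 15}, 79 (2003),
arXiv:quant-ph/0209053.

\bibitem{BV} S.~Bravyi and M.~Vyalyi, {\em Commutative version of the
local Hamiltonian problem and common eigenspace problem}, Quantum Inf.
Comput. {\bf 5}, 187 (2005).

\bibitem{AL} L.~Accardi and V.~Liebscher, {\em Markovian KMS-states for
one-dimensional spin chains}, Infin. Dimens. Anal. Quantum Probab.
Relat. Top. {\bf 2}, 645 (1999).

\bibitem{MS} F.~Mukhamedov and A.~Souissi, {\em Quantum Markov states
on Cayley trees}, arXiv:1902.04156 (2019).

\bibitem{NP} M.~A. Nielsen and D.~Petz, {\em A simple proof of the
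strong subadditivity inequality}, Quantum Inf. Comput. {\bf 5}, 507
(2005), arXiv:quant-ph/0408130.

\bibitem{LR} E.~H. Lieb and M.~B. Ruskai, {\em Proof of the strong
subadditivity of quantum-mechanical entropy}, J. Math. Phys. {\bf 14},
1938 (1973).

\bibitem{LZ} S.~Lauritzen and P.~Zwiernik, {\em The Markov marginal
problem for density operators}, arXiv:2605.19453 (2026),
Proposition~2.5.

\bibitem{LW} M.~Lemm and T.~Wessel, {\em Enhanced Lieb-Robinson bounds
for commuting long-range interactions}, arXiv:2411.19241 (2024).

\end{thebibliography}

\end{document}
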